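# A Short Proof that Consistent Identification of *k*-Valued Categorial Grammars is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In (Kanazawa, 1998) several classes of categorial grammars, going back to (Buszkowski, 1987) and (Buszkowski and Penn, 1990), were shown to be identifiable in the limit from structures. In (Costa Florêncio, 2000) it was proved that a function learning the $k$-valued grammars for all $k$ responsively, consistently and prudently is NP-hard. That proof uses unification, padding and an alphabet of unbounded size.

Here I prove this theorem by a direct count, over an alphabet of one symbol. The same count covers the least-valued, least cardinality and minimal grammars, for learners whose conjectures have the property in question with respect to the data. The earlier paper states these three further results without such a condition. I show that, unless P = NP, they are then false or vacuous.

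## 1 Identification in the Limit

In the model of (Gold, 1967), a *text* for a language is an infinite sequence listing exactly its members. A *learning function* $\varphi$ is a partial map from nonempty finite sequences to grammars. It *learns* a class $\mathcal G$ of grammars if, on every text for the language of a grammar in $\mathcal G$, its values on the initial segments are eventually one fixed grammar for that language.

### 1.1 Constraints on Learning Functions

Write $\mathrm{rng}(\sigma)$ for the set of elements of a sequence $\sigma$. Say that $\sigma$ is *drawn from* $\mathcal G$ if $\mathrm{rng}(\sigma)$ is contained in the language of some grammar in $\mathcal G$.

**Definition 1** *A learning function $\varphi$*

- *is* responsive *on $\mathcal G$ if it is defined on every $\sigma$ drawn from $\mathcal G$;*
- *is* consistent *on $\mathcal G$ if, for every such $\sigma$ on which it is defined, the language of $\varphi(\sigma)$ contains $\mathrm{rng}(\sigma)$;*
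- *learns $\mathcal G$* prudently *if it learns $\mathcal G$ and all its values lie in $\mathcal G$.*

### 1.2 Time Complexity of Learning Functions

A function has *polynomial update-time* if $\varphi(\sigma)$ is computable in time polynomial in the size of $\sigma$. As observed in (Pitt, 1989), this alone is no restriction, because a learner can postpone its work until the input is long enough. Lower bounds therefore need constraints such as those above.

To prove a learning function *NP-hard*, I translate an instance of an NP-complete problem into one input for the function, and decide the instance by testing the conjecture. Translation and test take polynomial time, and an undefined conjecture counts as 'no'. Polynomial update-time then implies P = NP. This is so even if the time bound is promised only for sequences drawn from the class: the yes-instances below give such sequences, so a run that exceeds the bound can be stopped with the answer 'no'.

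The main result of (Costa Florêncio, 2000), its Proposition 12, is obtained from the vertex-cover problem. Each vertex and each edge receives its own symbol, these symbols are padded with *Filler* types, and the general form of the sample is followed through two rounds of unification. The result was extended to each fixed $k\ge2$ in (Costa Florêncio, 2001), and sharpened to W[2]-hardness in (Costa Florêncio and Fernau, 2012).[1]

From the first of these papers I take the choice of vertex cover, and the idea that each edge selects the type of one of its endpoints. Forcing distinct types by means of structures of different depths is also an old device, used there and in the hierarchy theorem of (Kanazawa, 1998). The simplification is that the grammar is not forced into a prescribed form. It may spend extra types as it likes, and each one is charged to a vertex. Padding, general forms, substitutions and unification then become unnecessary.

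[1] I have not had access to the full texts of the two later papers. As I recall, the second reduces from the hitting-set problem and also considers small alphabets, so I claim no priority for hardness over a bounded alphabet.

## 2 Classical Categorial Grammar and Structure Languages

*Types* are built from primitive types, among them the distinguished type $t$, by forming $B/A$ and $A\backslash B$. A *grammar* $G$ assigns a finite set of types $G(c)$ to each symbol $c$, nonempty for only finitely many $c$. *Structures* are built from symbols by forming $\mathtt{fa}(s_1,s_2)$ and $\mathtt{ba}(s_1,s_2)$.

**Definition 2** *In a grammar $G$:*

1. *a symbol $c$ has exactly the types in $G(c)$;*
2. *$\mathtt{fa}(s_1,s_2)$ has type $B$ iff, for some $A$, $s_1$ has type $B/A$ and $s_2$ has type $A$;*
3. *$\mathtt{ba}(s_1,s_2)$ has type $B$ iff, for some $A$, $s_1$ has type $A$ and $s_2$ has type $A\backslash B$.*

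*The* structure language *$\mathrm{FL}(G)$ is the set of structures that have type $t$.*

From here on 'language' means 'structure language'. We will tell types apart by the directions in which they take their arguments, recorded as a word over $\{f,b\}$.

**Definition 3** *The* shape *of a type is given by*

$$\mathrm{sh}(p)=\epsilon\ \ (p\text{ primitive}),\qquad \mathrm{sh}(B/A)=f\,\mathrm{sh}(B),\qquad \mathrm{sh}(A\backslash B)=b\,\mathrm{sh}(B).$$

*For a word $w$ and a symbol $c$, define a type $T_w$ and a structure $c[w]$ by*

$$T_\epsilon=t,\qquad T_{fw}=T_w/t,\qquad T_{bw}=t\backslash T_w,$$

$$c[\epsilon]=c,\qquad c[wf]=\mathtt{fa}(c[w],c),\qquad c[wb]=\mathtt{ba}(c,c[w]).$$

Thus $c[w]$ is $c$ applied to copies of itself in the directions listed in $w$. For example, $c[bf]=\mathtt{fa}(\mathtt{ba}(c,c),c)$ and $T_{bf}=t\backslash(t/t)$. The reduction needs one fact about derivations.

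**Proposition 4** *For every grammar $G$, symbol $c$ and words $w,v$:*

*(a) if $c[w]$ has type $B$, then $G(c)$ contains a type of shape $w\,\mathrm{sh}(B)$;*

*(b) if $G(c)$ contains $t$ and $T_{wv}$, then $c[w]$ has type $T_v$.*

**Proof:** Both claims are immediate for $w=\epsilon$. Assume them for $w$, and consider $wf$; the case $wb$ is symmetric.

(a) If $c[wf]$ has type $B$, then $c[w]$ has a type $B/A$. So $G(c)$ contains a type of shape $w\,\mathrm{sh}(B/A)=wf\,\mathrm{sh}(B)$.

(b) If $t,T_{wfv}\in G(c)$, then $c[w]$ has type $T_{fv}=T_v/t$. So $c[wf]$ has type $T_v$. □

## 3 The Classes of Grammars

### 3.1 *k*-Valued Grammars

A grammar $G$ is *$k$-valued* if $|G(c)|\le k$ for all $c$. These grammars form the class $\mathcal G_{k\text{-valued}}$, the only one needed for the main result.

### 3.2 Least-Valued, Least Cardinality and Minimal Grammars

Let $L\subseteq\mathrm{FL}(G)$, and let $G'$ range over all grammars with $L\subseteq\mathrm{FL}(G')$. *With respect to $L$*, the grammar $G$ is

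- *least-valued* if no $G'$ has $\max_c|G'(c)|<\max_c|G(c)|$;
- *of least cardinality* if no $G'$ has $\sum_c|G'(c)|<\sum_c|G(c)|$;
- *minimal* if no $G'$ has $|G'(c)|\le|G(c)|$ for all $c$, with strict inequality for some $c$.[2]

The classes $\mathcal G_{\text{least-valued}}$, $\mathcal G_{\text{least-card}}$ and $\mathcal G_{\text{minimal}}$ consist of the grammars $G$ that have the respective property with respect to their own language $\mathrm{FL}(G)$. A grammar that has it with respect to a subset of $\mathrm{FL}(G)$ is in the class, since enlarging $L$ only removes competitors.

**Definition 5** *A learning function for one of these three classes is* parsimonious *if, for every $\sigma$ drawn from the class on which it is defined, its conjecture has the respective property with respect to $\mathrm{rng}(\sigma)$.*

[2] The ordering behind 'minimal' is not spelled out in (Costa Florêncio, 2000). I use the symbol-by-symbol ordering, as I recall it from (Kanazawa, 1998).

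## 4 The Proof

A *vertex cover* of a graph is a set of vertices that contains an endpoint of every edge.

**Proposition 6** *(Karp, 1972) It is NP-complete to decide, given a graph and a number $K$, whether the graph has a vertex cover of size at most $K$.*

The idea of the reduction is as follows. Vertex $i$ is represented by the shape $f^i$. Each edge is represented by a structure, and two compulsory type assignments let this structure take the shape of either endpoint. The sample also uses this structure as an argument, which calls for a type $t/A$. One such type can serve all the edges at one vertex. A grammar can avoid choosing an endpoint only by spending a third type on the edge, and for that price we can add an endpoint to the cover anyway.

**Proposition 7** *Let $\varphi$ be a function such that, for each $k$, $\varphi(k,\cdot)$ is responsive and consistent on $\mathcal G_{k\text{-valued}}$ and learns this class prudently from structures. Then $\varphi$ is NP-hard. This holds for an unbounded alphabet and for every fixed nonempty alphabet.*

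**Proof:** Take a graph with vertices $1,\dots,n$ and edges $E_1,\dots,E_m$, each a set of two vertices, and a bound $K\le n$. Fix a symbol $a$. The sample is

$$D=\{a\}\ \cup\ \{\,a[b^ef\,f^i] : 1\le e\le m,\ i\in E_e\,\}\ \cup\ \{\,\mathtt{fa}(a,\,a[b^ef]) : 1\le e\le m\,\}.$$

It consists of $3m+1$ structures of size $O(m+n)$.

*From a cover to a grammar.* Given a vertex cover $C$, let $G_C$ assign types only to $a$, namely

$$t,\qquad T_{b^ef\,f^i}\quad(1\le e\le m,\ i\in E_e),\qquad t/T_{f^i}\quad(i\in C).$$

By Proposition 4(b), for each $i\in E_e$ the structure $a[b^ef\,f^i]$ has type $t$, and $a[b^ef]$ has type $T_{f^i}$. Choosing $i\in E_e\cap C$ shows that $\mathtt{fa}(a,a[b^ef])$ has type $t$. Hence

$$D\subseteq\mathrm{FL}(G_C)\qquad\text{and}\qquad |G_C(a)|=2m+1+|C|.\tag{1}$$

*From a grammar to a cover.* Given any grammar $G$, let $H$ be the set of types in $G(a)$ of the form $t/A$. Let $P_e$ be the set of types in $G(a)$ whose shape begins with $b^ef$. The sets $\{t\},H,P_1,\dots,P_m$ are pairwise disjoint, as their shapes show. Let $C_G$ consist of

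- every vertex $i$ such that $H$ contains a type $t/A$ with $\mathrm{sh}(A)=f^i$, and
- the smaller endpoint of every edge $E_e$ with $|P_e|>2$.

Now suppose $D\subseteq\mathrm{FL}(G)$. Then $t\in G(a)$. By Proposition 4(a), $P_e$ contains a type of shape $b^ef\,f^i$ for both $i\in E_e$, so $|P_e|\ge2$. Therefore

$$|C_G|\ \le\ |H|+\sum_{e=1}^m\bigl(|P_e|-2\bigr)\ \le\ |G(a)|-(2m+1).\tag{2}$$

Moreover, $C_G$ covers every edge $E_e$. If $|P_e|>2$, this holds by definition. Otherwise $P_e$ consists of the two types just found. Since $\mathtt{fa}(a,a[b^ef])$ has type $t$, the structure $a[b^ef]$ has a type $A$ with $t/A\in H$. By Proposition 4(a), $P_e$ contains a type of shape $b^ef\,\mathrm{sh}(A)$. So $\mathrm{sh}(A)=f^i$ for some $i\in E_e$, and this $i$ is in $C_G$.

*Calling the learner.* Let $\sigma$ list $D$, and put $k=2m+1+K$. Answer 'yes' just if $G=\varphi(k,\sigma)$ is defined and $C_G$ is a vertex cover of size at most $K$. This test takes polynomial time, and the answer 'yes' is always correct.

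Conversely, suppose such a cover exists. By (1), $\sigma$ is drawn from $\mathcal G_{k\text{-valued}}$. So $G$ is defined by responsiveness, $D\subseteq\mathrm{FL}(G)$ by consistency, and $|G(a)|\le k$ by prudence. Thus $C_G$ is a cover, of size at most $K$ by (2), and the answer is 'yes'. □

**Corollary 8** *A responsive and parsimonious learning function for $\mathcal G_{\text{least-valued}}$, $\mathcal G_{\text{least-card}}$ or $\mathcal G_{\text{minimal}}$ is NP-hard, over any nonempty alphabet.*

**Proof:** Let $C$ be a smallest vertex cover. By (1) and (2), every $G$ with $D\subseteq\mathrm{FL}(G)$ has $|G(a)|\ge|G_C(a)|$. As $G_C$ uses no other symbol, it has all three properties with respect to $D$. So $\sigma$ is drawn from the class, and the learner returns a grammar $G$ that has the relevant property with respect to $D$.

If $|G(a)|>|G_C(a)|$, then $G_C$ would show that $G$ has none of the three properties. Hence $|G(a)|=2m+1+|C|$, and by (2) $C_G$ is a smallest vertex cover. □

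Corollaries 13 and 14 and Proposition 15 of (Costa Florêncio, 2000) state this result with consistency and prudence in place of parsimony. But prudence only makes a conjecture economical for its own language, which may be much larger than the sample. The next proposition shows that this difference matters. It plays no part in the hardness proofs.

**Proposition 9** *Let $\mathcal G$ be one of the three classes of Subsection 3.2. Suppose a computable function $\psi$ is responsive on $\mathcal G$ and learns it prudently. Then some function with polynomial update-time is responsive and consistent on $\mathcal G$ and learns it prudently.*

**Proof:** We first construct, for any finite nonempty set $S$ of structures, a grammar $U_S\in\mathcal G$ whose language contains $S$. Define the *spine* of a structure by

$$\mathrm{sp}(c)=\epsilon,\qquad \mathrm{sp}(\mathtt{fa}(s_1,s_2))=\mathrm{sp}(s_1)f,\qquad \mathrm{sp}(\mathtt{ba}(s_1,s_2))=\mathrm{sp}(s_2)b.$$

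Let $W$ be the set of spines of all substructures of members of $S$, so that $\epsilon\in W$. Let $U_S$ assign $\{T_w:w\in W\}$ to each symbol occurring in $S$, and nothing to other symbols. This grammar is computable in polynomial time.

By induction, every such substructure $s$ has type $T_v$ whenever $\mathrm{sp}(s)v\in W$. For a symbol this is the definition of $U_S$. For $s=\mathtt{fa}(s_1,s_2)$, the induction hypothesis gives $s_1$ the type $T_{fv}=T_v/t$ and $s_2$ the type $T_\epsilon=t$. The case of $\mathtt{ba}$ is symmetric. Taking $v=\epsilon$ gives $S\subseteq\mathrm{FL}(U_S)$.

By Proposition 4(b), $\mathrm{FL}(U_S)$ contains $c[w]$ for each $w\in W$ and each $c$ occurring in $S$. By Proposition 4(a), any grammar whose language contains $\mathrm{FL}(U_S)$ gives each such $c$ at least $|W|=|U_S(c)|$ types. So $U_S$ lies in all three classes.

Now we postpone computation as in (Pitt, 1989). Given $\sigma$ of length $\ell$, run $\psi$ on the successive nonempty initial segments of $\sigma$, for at most $\ell$ steps in total. If some run finishes, and the language of the last conjecture obtained contains $\mathrm{rng}(\sigma)$, output that conjecture. Otherwise output $U_{\mathrm{rng}(\sigma)}$. The containment can be tested bottom-up in polynomial time, because every type of a substructure is a subtype of an assigned type.

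This function has polynomial update-time, is always defined, is consistent, and has all its values in $\mathcal G$. On a text for a language of the class, every run of $\psi$ halts, so the number of finished runs tends to infinity with $\ell$. From some point on, the last conjecture obtained is therefore the final conjecture of $\psi$. That grammar is correct, so it passes the test and is output. □

In (Kanazawa, 1998) computable, responsive and prudent learning functions are given for $\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$; see also footnote 8 of (Costa Florêncio, 2000). Read literally, Corollaries 13 and 14 of the latter paper would therefore imply P = NP. Its Proposition 15, on $\mathcal G_{\text{minimal}}$, would either imply P = NP or apply to no computable function.

## 5 Conclusion and Further Research

The hardness results all rest on one count: the sample $D$ can be generated with $2m+1+K$ types for $a$ exactly when the graph has a vertex cover of size at most $K$. This proves the main result of (Costa Florêncio, 2000) in full, and without its assumption of an unbounded alphabet, whose necessity was left open there. In this reduction $k$ grows with the graph, as it does in the original. The later result for fixed $k$ (Costa Florêncio, 2001) is not reproved here.

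For the other three classes, parsimonious learning is NP-hard, while responsiveness, consistency and prudence are no obstacle to polynomial update-time. The learner of Proposition 9 is not conservative, since it may abandon a conjecture that still fits the data. It would be interesting to know whether conservatism, added to those three constraints, can replace parsimony in Corollary 8.
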